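\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\hat 1}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\IPI}{I_{\rm PI}}
\newcommand{\Iprep}{I_{\rm prep}}
\newcommand{\Cj}{{\cal C}^{\rm joint}_{\rm min}}
\newcommand{\stmt}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\prf}{\smallskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Preparation independence and communication complexity\\
of jointly measured quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A sender prepares $n$ finite-dimensional quantum systems in states drawn independently from a
fixed ensemble, and a receiver performs an arbitrary joint measurement. We determine the asymptotic
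rate of one-way classical communication needed to simulate this process with shared randomness. It
equals the least mutual information between preparation and classical state in a hidden variable
theory obeying the preparation independence of Pusey, Barrett and Rudolph (PBR), although no such
independence is demanded of the simulation. With fixed-length messages below this rate, the error
tends to one. For a finite set of pure states, we obtain an asymptotic PBR theorem with no
assumption on the structure of the classical state: in any theory with total variation error
$\epsilon<1$, that state confines the prepared product state to $2^{o(n)}$ candidates with
probability at least $1-\epsilon-o(1)$. Finally, we evaluate the rate for uniformly distributed pure
states mixed with white noise (the depolarizing channel) in every dimension, and for all qubit
ensembles with real density matrices.
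\end{abstract}
\maketitle

\textit{Introduction.}---
An ontological theory accounts for a quantum experiment by a classical variable, the
{\it ontic state}, which is set by the preparation and read by the measurement. Asking how much
this variable must know about the quantum state is a quantitative way of asking whether the
quantum state is real. Montina showed that it is also a question about
communication~\cite{montina}. A theory in which the two states have mutual information $I$ yields
a classical simulation of many runs at $I$ bits per run. For a qubit under projective measurements,
the Kochen-Specker model gives $1.28$ bits. The optimal rate was later reduced to a convex
minimization~\cite{mpw}. It is now known to be finite in every finite dimension~\cite{castellano},
although from dimension four onward no exact simulation has messages of bounded
length~\cite{degois}.

In these parallel simulations each system is measured by itself. A quantum receiver, however, can
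store the systems and measure them together. Pusey, Barrett and Rudolph (PBR) used such
measurements to prove that distinct pure states have disjoint distributions of ontic
states~\cite{pbr}. Their theorem assumes {\it preparation independence}: independently prepared
systems have separate and independent ontic states. The assumption has been
disputed~\cite{emerson,mansfield}, and without it the distributions can overlap in every
dimension~\cite{lewis}. Ref.~\cite{montina} remarks, without details, that the PBR theorem bears
on quantum communication. There is an obstacle to making this precise. A protocol has no reason
to respect preparation independence, since its message can be any function of all the preparations.

Here we remove this obstacle. Consider $n$ uses of a finite-dimensional channel with independent,
identically distributed inputs, followed by an arbitrary joint measurement. We prove that the
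optimal rate of one-way communication is, for large $n$, exactly the least mutual information of a
preparation independent theory (Theorem~1). Thus, giving up the PBR assumption saves no information
per system. The lower bound holds for every ontological theory, and it degrades only by a factor
$1-\epsilon$ if the theory misses the quantum statistics by $\epsilon$ in total variation.

We then evaluate the rate for three classes of states (Theorem~2). For pure states it is the
Shannon entropy of the preparation, which gives an asymptotic, error-tolerant PBR theorem without
preparation independence. For the depolarizing channel with uniform pure inputs we find an explicit
formula in every dimension. The third class consists of all qubit ensembles with real density
matrices. In each case, no simulation beats the rate of naming a random quantum state for each
system and letting the receiver apply the Born rule.

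The closest earlier results concern pure states. Mansfield derived an approximate PBR theorem by
sampling a few systems out of many and using a de Finetti theorem. He assumes that each system has
its own ontic state, with a distribution unaffected by the other preparations, and that the theory
is permutation symmetric~\cite{mansfield}. Myrvold assumes instead that the preparations remain
independent once the ontic state is given~\cite{myrvold}. Montina proposed to replace preparation
independence by an equipartition hypothesis together with a communication lower
bound~\cite{review}. With no structural assumption, the exclusion game of Perry, Jain and Oppenheim
shows that an {\it exact} theory for two equiprobable pure states carries $n-O(\log n)$
bits~\cite{pjo}, and a linear communication bound survives an inverse polynomial
error~\cite{liu}. Our theorem covers mixed states and every error below one. Its proof combines
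random sampling, as in Refs.~\cite{mansfield,pjo}, with Blackwell's comparison of
experiments~\cite{blackwell} and with the pinning lemma~\cite{montanari,rt}, which supplies an
approximate form of Myrvold's condition.

We first define ontological theories of many systems and the cost of simulating them. We then prove
the general theorem and apply it to the three classes. We end with the questions left open.
Information is measured in bits, $\log$ has base two, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm.

\textit{Ontological theories of many systems.}---
A {\it source} consists of a compact metric space ${\cal X}$ of preparations, a probability
distribution $p$ on it, and a continuous map $x\mapsto\hat\rho_x$ to density operators on
$\mathbb{C}^d$. The space ${\cal X}$ may be finite. A quantum channel with a distribution of input
states is a source, $\hat\rho_x$ being the output for the input $x$. Drawing
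$\bX=(X_1,\dots,X_n)$ from $p^n$ prepares the state
$\hat\rho_\bX=\hat\rho_{X_1}\otimes\dots\otimes\hat\rho_{X_n}$.

An {\it $n$-system theory} is a random variable $\Lambda$, with values in any measurable space and
jointly distributed with $\bX$, together with a response probability $\xi(b|\lambda,{\cal M})$ for
each POVM ${\cal M}=\{\hat E_b\}$ on the $n$ systems. All POVMs have finitely many outcomes. The
error of the theory on ${\cal M}$ is
\be
\frac12\,\E\sum_b\Big|\E[\xi(b|\Lambda,{\cal M})\,|\,\bX]-\tr(\hat E_b\hat\rho_\bX)\Big|.
\ee
Its {\it error} is the supremum over ${\cal M}$, and it is {\it exact} if the error is zero.
Since we average over $\bX$, our lower bounds also hold for the worst-case error. We do not assume
that $\Lambda$ splits into parts or that theories with different $n$ are related.

A {\it preparation independent} (PI) theory is a pair $(X,Z)$ with $X\sim p$ and the following
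property. For every $k$, if $(X_i,Z_i)$ are $k$ independent copies of the pair, then
$\bZ=(Z_1,\dots,Z_k)$ is the ontic state of an exact $k$-system theory. We set
\be
\IPI=\inf\{I(X:Z):\ (X,Z)\text{ is a PI theory}\}.
\ee
In a PI theory, every POVM on $k$ systems and every bounded measurable real payoff $g(\bx,b)$
satisfy
\be\label{decision}
\E\sum_b\tr(\hat E_b\hat\rho_\bX)\,g(\bX,b)\le\E\max_b\E[g(\bX,b)|\bZ],
\ee
because the outcome can be generated from $\bZ$ alone.

The simplest PI theories attach a density operator $\hat\sigma_z$ to each ontic state, with
\be\label{hidden}
\E[\hat\sigma_Z|X]=\hat\rho_X .
\ee
The response is then the Born rule for $\bigotimes_i\hat\sigma_{Z_i}$. Let $\Iprep$ be the infimum
of $I(X:Z)$ under condition~(\ref{hidden}). Clearly $\IPI\le\Iprep$. Both can be infinite.

\textit{Classical simulation with joint measurements.}---
In a {\it protocol}, Alice and Bob share a random variable $\chi$ independent of $\bX$. Alice, who
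knows $\bX$ but not ${\cal M}$, sends a discrete message $K$. Bob generates an outcome from $K$,
$\chi$ and ${\cal M}$. This is an $n$-system theory with $\Lambda=(K,\chi)$. Following
Ref.~\cite{montina}, we take the cost to be the conditional entropy $H(K|\chi)$, so that
\be\label{costinfo}
H(K|\chi)\ge I(\bX:K|\chi)=I(\bX:\Lambda).
\ee
Let ${\cal C}_n$ be the infimum of the cost over exact protocols, and put
$\Cj=\lim_n{\cal C}_n/n$. The existence of the limit is part of Theorem~1. The difference from
the parallel cost of Ref.~\cite{montina} is that ${\cal M}$ need not be a product.

For upper bounds we use channel simulation~\cite{winter,harsha} in the form given by Li and
El~Gamal~\cite{li}. Let $U,V$ be random variables on Polish spaces with $I=I(U:V)<\infty$. With
shared randomness independent of $U$, a sender who knows $U$ can make a receiver output $V$, with
the correct joint distribution, at a cost of at most
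\be\label{sfrl}
I+\log(I+1)+4 .
\ee

For lower bounds we need the information held in a single realization. Write the distribution of
$(\bX,\Lambda)$ as the sum of a part with density $f(\bx,\lambda)$ with respect to the product of
its marginals and a singular part. The {\it information density} is $\imath=\log f(\bX,\Lambda)$,
with $\imath=+\infty$ on the singular part. Its mean is $I(\bX:\Lambda)$.

\textit{Communication cost from preparation independence.}---
Our main result is the following.

\stmt{Theorem 1} {\it For every source, $\Cj=\IPI$. Moreover:

(a) Given $0\le r<\IPI$ and $\delta>0$, there are integers $L$ and $n_0$ with the following
property. If $n\ge n_0$ and an $n$-system theory has error at most $\epsilon$ on every POVM that
acts on at most $L$ of the systems, then
\be\label{spectrum}
\Pr(\imath\le nr)\le\epsilon+\delta .
\ee

(b) Every sequence of $n$-system theories with error at most $\epsilon<1$ satisfies
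\be
\liminf_{n\to\infty}\frac1n I(\bX:\Lambda)\ge(1-\epsilon)\IPI .
\ee

(c) The least error of protocols with at most $2^{nR}$ possible messages tends to $1$ if
$R<\IPI$, and to $0$ if $R>\IPI$.}
\smallskip

The proof has three steps. We build one test that quantum theory passes and that all product
theories with too little information fail. We then show that any ontic state, seen on a few random
systems, is close to a mixture of product theories. Finally we check that these product theories
have little information whenever the ontic state does.

Let $\Delta$ be the set of probability distributions on ${\cal X}$, and ${\cal P}$ the set of
probability distributions on $\Delta$. Both are compact in the weak topology. We regard
$\theta\in{\cal P}$ as the distribution of the posterior $\pi$ of $X$ given a single-system ontic
state. Its information is
\be
J(\theta)=\int D(\pi\|p)\,d\theta(\pi),
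\ee
where $D$ is the relative entropy. Since $D(\cdot\|p)$ is nonnegative and lower semicontinuous,
so is $J$.

A {\it game} is a POVM on some number $k$ of systems with a payoff $g(\bx,b)\in[0,1]$. Its quantum
value $q$ is the left side of Eq.~(\ref{decision}). Its value for $\theta$ is
\be\label{value}
v(\theta)=\E\max_b\int g(\bx,b)\,d\pi_1(x_1)\cdots d\pi_k(x_k),
\ee
where the $\pi_i$ are drawn independently from $\theta$. If $g$ is continuous, so is $v$.

\stmt{Lemma 1} {\it Let $0\le s<\IPI$ and $\alpha>0$. There are a finite Borel partition of
${\cal X}$ into cells and a game with payoff in $\{0,1\}$, depending on each $x_i$ only through its
cell, such that $q\ge1-\alpha$ and $v(\theta)\le\alpha$ whenever $J(\theta)\le s$.}

\prf We first recall Blackwell's argument~\cite{blackwell}. Suppose that $v(\theta)\ge q$ for all
games with continuous payoff. One-outcome games with $k=1$ and payoffs $g$ and $1-g$ show that
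$\int\pi\,d\theta=p$. Draw $Z=\pi$ from $\theta$ and $X$ from $\pi$. Then $X\sim p$ and
$I(X:Z)=J(\theta)$. Fix a POVM on $k$ systems. The possible responses $\xi(b|\bZ)$ form a convex,
weak-$*$ compact subset of $L^\infty(\theta^k)$. Hence the distributions of $(\bX,b)$ that they
generate form a convex, weakly compact set. If the quantum distribution lay outside it, a
continuous function would separate the two strictly. Rescaled to $[0,1]$, this function would be a
payoff with $v(\theta)<q$. Therefore $(X,Z)$ is a PI theory, and $J(\theta)\ge\IPI$.

It follows that the open sets $\{v<q\}$ cover the compact set $\{J\le s\}$. Take a finite subcover,
given by games $1,\dots,G$. By continuity and compactness, there is $\gamma>0$ such that
$\max_j[q_j-v_j(\theta)]\ge4\gamma$ on $\{J\le s\}$. Choose a fine partition and change each payoff
by at most $\gamma$ so that it depends only on cells. For the modified games,
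\be\label{margin}
\max_j[q_j-v_j(\theta)]\ge2\gamma\quad\text{if }J(\theta)\le s .
\ee

Now play each game $m$ times, always on fresh systems. Give payoff $1$ if for every $j$ the average
payoff in game $j$ is at least $q_j-\gamma$, and payoff $0$ otherwise. By Chebyshev's inequality,
this new game has $q\ge1-G/(4m\gamma^2)$.

Let $J(\theta)\le s$, and let $j$ attain the maximum in Eq.~(\ref{margin}). Each of the $m$ rounds
of game $j$ has its own posteriors, and hence its own value of the maximum in Eq.~(\ref{value}).
These $m$ maxima are independent, with mean at most $q_j-2\gamma$. Their average exceeds
$q_j-3\gamma/2$ with probability at most $1/(m\gamma^2)$. Fix posteriors for which it does not, and
fix any string of outcomes. The $m$ payoffs are independent under the product of the posteriors,
and their average has mean at most $q_j-3\gamma/2$. So it reaches $q_j-\gamma$ with probability at
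most $1/(m\gamma^2)$. Thus the new game has $v(\theta)\le2/(m\gamma^2)$, and a large $m$ proves the
lemma.\done

By Eq.~(\ref{decision}), the posteriors of a PI theory satisfy $v(\theta)\ge q$ for all games. The
first paragraph of the proof therefore shows that $\IPI$ is the minimum of $J$ over a closed subset
of ${\cal P}$. In particular, it is attained by a theory with ontic space $\Delta$.

The second step is the pinning lemma~\cite{montanari,rt}, whose short proof we include.

\stmt{Lemma 2} {\it Let $C_1,\dots,C_n$ be random variables with $S$ possible values each, and let
$L,T$ be positive integers. There is $t<TL$ with the following property. Draw indices
$i_1,\dots,i_t,j_1,\dots,j_L$ independently and uniformly from $\{1,\dots,n\}$. Conditionally on the
indices and on $Y=(C_{i_1},\dots,C_{i_t})$, the distribution of $(C_{j_1},\dots,C_{j_L})$ has total
variation distance at most $\sqrt{L\ln S/(2T)}$, on average, from the product of its marginals.}

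\prf Take an infinite sequence of independent uniform indices. Let $h_t$ be the entropy of
$C_{i_{t+1}}$ given $C_{i_1},\dots,C_{i_t}$ and all the indices. By exchangeability, $h_t$ is
nonincreasing. It lies in $[0,\log S]$, so some $t\in\{0,L,\dots,(T-1)L\}$ has
$h_t-h_{t+L}\le(\log S)/T$. By the chain rule, the mean relative entropy between the two
distributions in the statement is $\sum_{l=0}^{L-1}(h_t-h_{t+l})\le(L\log S)/T$. Pinsker's and
Jensen's inequalities give the claim.\done

\noindent\textit{Proof of Theorem 1.}
(a) Choose $s$ with $r<s<\IPI$ and put $\alpha=\delta/4$. Take the game of Lemma~1, and suppose that
it uses $L$ systems and $S$ cells. Choose $T$ so that the bound in Lemma~2 is at most $\alpha$.

Test the $n$-system theory as follows. Draw $j_1,\dots,j_L$ uniformly, independently of each other
and of $(\bX,\Lambda)$. If they are distinct, play the game on these systems, and say that the test
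is passed if the payoff is $1$. In every other case it is failed. Then
\be\label{fail}
\Pr(\text{fail})\le L^2/n+\alpha+\epsilon .
\ee

Let $A$ be the event $\imath\le nr$. Restricted to $A$, the distribution of $(\bX,\Lambda)$ has a
density $f_A\le2^{nr}$ with respect to the product of the marginals. Put
$a=\int f_A(\bx,\lambda)\,dp^n(\bx)$, which is at most $1$ for almost every $\lambda$. Fix such a
$\lambda$ with $a>0$, and let $\nu$ be the probability distribution on ${\cal X}^n$ with density
$f_A(\cdot,\lambda)/a$ with respect to $p^n$. The response depends only on $\lambda$ and on the
indices $\mathbf j$. Hence the conditional probability, given $\lambda$, that $A$ occurs and the
test is passed is at most
\be\label{pass}
a\,\E_{\mathbf j}\max_b\int g(x_{j_1},\dots,x_{j_L},b)\,d\nu(\bx).
\ee

Apply Lemma~2 to the cells of $x_1,\dots,x_n$ under $\nu$. Given the indices $i_1,\dots,i_t$, let
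$\nu(y)$ be the probability that $Y=y$, and let $\nu_y$ be $\nu$ conditioned on this event. Letting
$b$ depend on these indices and on $y$ can only increase expression~(\ref{pass}). Let
$\pi_1,\dots,\pi_n$ be the marginals of $\nu_y$, and let $\theta_y$ give weight $1/n$ to each of
them. The marginals at the random positions $j_1,\dots,j_L$ are independent samples from $\theta_y$.
By Lemma~2, expression~(\ref{pass}) is therefore at most
\be\label{pass2}
\alpha+\E_{\mathbf i}\sum_y a\,\nu(y)\,v(\theta_y).
\ee

The density of $\nu_y$ is at most $2^{nr}/[a\nu(y)]$. Relative entropy with respect to a product
measure is superadditive, so
\be
J(\theta_y)\le\frac1nD(\nu_y\|p^n)\le r+\frac1n\log\frac1{a\nu(y)} .
\ee
If $a\nu(y)\ge2^{-n(s-r)}$, then $J(\theta_y)\le s$ and $v(\theta_y)\le\alpha$. The other values of
$y$ number at most $S^{TL}$, so they contribute at most $S^{TL}2^{-n(s-r)}$ to
expression~(\ref{pass2}). These bounds are uniform in $\lambda$. Averaging over $\lambda$ and adding
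Eq.~(\ref{fail}), we obtain
\be
\Pr(A)\le\epsilon+3\alpha+L^2/n+S^{TL}2^{-n(s-r)} .
\ee
This is Eq.~(\ref{spectrum}) for large $n$.

(b) Since $f\log f\ge-1$, negative values of $\imath$ contribute at least $-1$ to its mean. By (a),
$I(\bX:\Lambda)\ge nr(1-\epsilon-\delta)-1$ for large $n$. Now let $\delta\to0$ and $r\to\IPI$.

With $\epsilon=0$ and Eq.~(\ref{costinfo}), this gives $\liminf{\cal C}_n/n\ge\IPI$. Conversely,
if $\IPI$ is finite, take an optimal PI theory and apply the bound~(\ref{sfrl}) to $(\bX,\bZ)$. Bob
obtains $\bZ$ and can answer any POVM exactly. Thus ${\cal C}_n\le n\IPI+O(\log n)$, and
$\Cj=\IPI$.

(c) In a protocol, $\imath\le-\log P(K|\chi)$. With at most $2^{nR}$ messages, this implies
$\Pr(\imath>nr)\le2^{n(R-r)}$. If $R<r<\IPI$, then (a) forces the error to tend to $1$. If
$R>\IPI$, apply the bound~(\ref{sfrl}) independently to blocks of $l$ systems. For large $l$, each
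message has a prefix code, depending on $\chi$, of mean length less than $lR$. Alice concatenates
the codewords and gives up if they do not fit in $nR$ bits. By the law of large numbers, the
probability of this tends to $0$, and it bounds the error.\done

\textit{Applications.}---
Theorem~1 allows us to assume preparation independence when computing the cost. To state the
results, let $d\psi$ be the uniform distribution of pure states in dimension $d\ge2$. Under it,
$y=|\langle\phi|\psi\rangle|^2$ has density $(d-1)(1-y)^{d-2}$ for any fixed $\phi$. For
$0\le m\le1$, define
\begin{align}
M(\kappa)&=(d-1)\int_0^1(1-y)^{d-2}e^{\kappa y}\,dy,\\
F(m)&=\sup_{\kappa\ge0}\Big[\kappa\,\frac{1+(d-1)m}{d}-\ln M(\kappa)\Big].\label{F}
\end{align}

\stmt{Theorem 2} {\it The equality $\Cj=\IPI=\Iprep$ holds for the following sources.

(i) All $\hat\rho_x$ are pure. The common value is the Shannon entropy of the random variable
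$\hat\rho_X$, taken to be infinite if its distribution is not discrete.

(ii) The input $\psi$ is uniformly distributed and
\be
\hat\rho_\psi=\eta|\psi\rangle\langle\psi|+(1-\eta)\id/d,\qquad0\le\eta\le1 .
\ee
The common value is $F(\eta)/\ln2$.

(iii) $d=2$ and all $\hat\rho_x$ are real in some basis. Equivalently, the Bloch vectors lie in a
plane through the origin.}
\smallskip

Parts (i) and (ii) rest on one inequality. We obtain it by scoring the outcome of a measurement in
a random basis. Related scores give memory lower bounds for random states in
Ref.~\cite{kretschmer}. There is a logarithmic loss, which preparation independence lets us remove
by taking tensor powers.

\stmt{Lemma 3} {\it In a PI theory, every bounded measurable Hermitian operator $\hat H(x)$
satisfies}
\be\label{hs}
\E\tr[\hat H(X)\hat\rho_X]\le\E\,\big\|\E[\hat H(X)|Z]\big\|_2 .
\ee

\prf Call the left side $V$ and the right side $B$. Put $V_0=\E\tr\hat H(X)/d$ and $N=d^k$. Since
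$|\tr\hat A|\le\sqrt d\,\|\hat A\|_2$ on $\mathbb{C}^d$, we have $|V_0|\le B$. Measure $k$ systems
in an orthonormal basis $\{|u_b\rangle\}$, with payoff
\be
g(\bx,b)=N\langle u_b|\hat H_\bx|u_b\rangle-\tr\hat H_\bx,
\ee
where $\hat H_\bx=\bigotimes_i\hat H(x_i)$. We average Eq.~(\ref{decision}) over a Haar random
basis. For a uniform unit vector $u$, the mean of
$\langle u|\hat A|u\rangle\langle u|\hat A'|u\rangle$ is
$(\tr\hat A\tr\hat A'+\tr\hat A\hat A')/[N(N+1)]$. So the left side of Eq.~(\ref{decision})
becomes $(V^k-V_0^k)N/(N+1)$.

On the right side, $\E[g|\bZ]=N\langle u_b|\hat A|u_b\rangle$, where $\hat A$ is the traceless part
of $\bigotimes_i\E[\hat H(X_i)|Z_i]$. Note that $\E\|\hat A\|_2\le B^k$. Fix $\hat A\ne0$, with
eigenvalues $a_j$, and put $t=1/(2\|\hat A\|_2)$. A standard complex Gaussian vector has a uniform
direction $u$ and an independent squared length of mean $N$. Jensen's inequality for the length
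gives
\be
\E_u\,e^{tN\langle u|\hat A|u\rangle}\le\prod_j\frac1{1-ta_j}\le e^{1/4}.
\ee
The last step uses $\sum_ja_j=0$ and $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. Bounding the largest of
$N$ exponentials by their sum, we find that the basis average of
$\max_bN\langle u_b|\hat A|u_b\rangle$ is at most $(\ln N+1/4)/t$. Altogether,
\be
V^k\le(4k\ln d+2)B^k
\ee
for every $k$, and hence $V\le B$.\done

\noindent\textit{Proof of (i).}
Take $\hat H(x)=\hat\rho_x$. The left side of Eq.~(\ref{hs}) is $1$, so the density operator
$\E[\hat\rho_X|Z]$ is almost surely pure. Pure states are extreme points, so it equals $\hat\rho_X$
almost surely. Thus $\hat\rho_X$ is a function of $Z$, which is the conclusion of PBR, and $I(X:Z)$
is at least its Shannon entropy. The choice $Z=\hat\rho_X$ attains this value and satisfies
Eq.~(\ref{hidden}).\done

Theorem~1 now transfers this conclusion to theories without preparation independence.

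\stmt{Corollary} {\it Fix a source of finitely many distinct pure states. In every $n$-system
theory with error at most $\epsilon<1$, the ontic state determines a list of $2^{o(n)}$ strings
that contains $\bX$ with probability at least $1-\epsilon-o(1)$. The terms $o(n)$ and $o(1)$ depend
only on the source.}

\prf Let $H$ be the entropy of $p$. We may assume $H>0$. For $0<\delta<H$ and large $n$,
Theorem~1(a) gives $\imath>n(H-\delta)$ with probability at least $1-\epsilon-\delta$. Also
$p^n(\bX)\ge2^{-n(H+\delta)}$ with probability at least $1-\delta$. When both hold, the posterior
probability of $\bX$ given $\Lambda$ is $2^{\imath}p^n(\bX)>2^{-2\delta n}$. Fewer than
$2^{2\delta n}$ strings have such a posterior probability. Let $\delta\to0$ slowly with $n$.\done

For the noiseless qubit channel with uniform inputs, part (i) gives $\IPI=\infty$. Whereas $1.28$
bits per qubit suffice for separate projective measurements, under joint measurements no finite
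rate keeps the error bounded away from one.

Noise makes the cost finite. To prove (ii) we need two inequalities. The first identifies the
cheapest way to move the mean of $|\psi\rangle\langle\psi|$ a given distance from $\id/d$.

\stmt{Lemma 4} {\it If $\hat\omega$ is Hermitian and traceless, with $\|\hat\omega\|_2^2=1-1/d$,
then for $\kappa\ge0$}
\be
\int d\psi\,e^{\kappa\langle\psi|\hat\omega|\psi\rangle}\le e^{-\kappa/d}M(\kappa).
\ee

\prf Equality holds for $\hat\omega=|\phi\rangle\langle\phi|-\id/d$. This settles $d=2$, so let
$d\ge3$ and $\kappa>0$. If $\mathbf a$ is the vector of eigenvalues of $\kappa\hat\omega$, the
integral is $\Phi(\mathbf a)=\E\exp(\sum_ja_jP_j)$, where $(P_1,\dots,P_d)$ is uniform on the
simplex. Let $(Q_0,\dots,Q_d)$ be uniform on the simplex with one more coordinate. Weighting the
distribution of $P$ by $P_j$ gives the distribution of $Q$ with $Q_0$ added to $Q_j$. Therefore
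$\partial_j\Phi=h_{\mathbf a}(a_j)$, where
\be
h_{\mathbf a}(t)=\frac1d\,\E\exp\Big(tQ_0+\sum_{i=1}^da_iQ_i\Big)
\ee
is strictly convex in $t$.

Let $\mathbf a$ maximize $\Phi$ subject to $\sum_ja_j=0$ and the given value of $\sum_ja_j^2$. The
Lagrange conditions read $h_{\mathbf a}(a_j)=c_1a_j+c_0$. By strict convexity and the constraints,
the $a_j$ take exactly two values, and the larger value $a_+$ has $h_{\mathbf a}'(a_+)>c_1$. Suppose
that $a_1=a_2=a_+$. The direction $(1,-1,0,\dots,0)$ is tangent to the constraints, and the second
derivative of $\Phi$ along it is $2h_{\mathbf a}'(a_+)$. At a constrained maximum this must be at
most $2c_1$, a contradiction. So $a_+$ occurs once, which is the case of equality.\done

The second inequality compares $F$ with a distance that arises from Lemma~3. The function
$u(\kappa)=M'(\kappa)/M(\kappa)$ has positive derivative and increases from $1/d$ to $1$ on
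$[0,\infty)$. For $m<1$, the supremum in Eq.~(\ref{F}) is attained at the solution $\kappa(m)$ of
$u-1/d=(1-1/d)m$. Hence $F'(m)=(1-1/d)\kappa(m)$. Also $F(0)=0$ and $F(1)=\infty$.

\stmt{Lemma 5} {\it Let $0<\eta<1$ and $\ell(m)=\sqrt{[(d-1)m^2+\eta^2]/d}$. For $0\le m\le1$,}
\be\label{tangent}
F(m)\ge F(\eta)+\kappa(\eta)\,[\ell(m)-\eta].
\ee

\prf We first show that $\zeta(\kappa)=\kappa u'/(u-1/d)$ stays below $\sqrt d$. The derivative of
$y(1-y)^{d-1}e^{\kappa y}$ integrates to zero on $[0,1]$. This gives
$\kappa u'=\kappa u(1-u)+1-du$, that is,
\be
\zeta+d=\frac{\kappa u(1-u)}{u-1/d}.
\ee
Taking the logarithmic derivative, we get
\be
\frac{\kappa\zeta'}{\zeta+d}=1-\zeta\Big[\frac{1/d}{u}+\frac{1-1/d}{1-u}-1\Big].
\ee
By the Cauchy-Schwarz inequality, the bracket is at least $2\sqrt{d-1}/d$, which exceeds
$1/\sqrt d$. So $\zeta'<0$ wherever $\zeta=\sqrt d$. Since $\zeta\to1$ as $\kappa\to0$, it never
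reaches $\sqrt d$.

Put $\tau=1/\sqrt d$. As $\zeta$ is the derivative of $\ln m$ with respect to $\ln\kappa$, the ratio
$\kappa(m)/m^\tau$ is increasing. Thus $\kappa(\eta s)-\kappa(\eta)s^\tau$ has the sign of $s-1$.
For $m=\eta t<1$ it follows that
\be
F(m)-F(\eta)\ge\frac{d-1}{d}\,\eta\,\kappa(\eta)\int_1^ts^\tau ds .
\ee
On the other hand,
\be
\ell(m)-\eta=\frac{d-1}{d}\,\eta\int_1^t\frac{s\sqrt d}{\sqrt{(d-1)s^2+1}}\,ds .
\ee
Let $\varphi(t)$ be the first integral minus the second. We must show that $\varphi\ge0$. We have
$\varphi(1)=0$. Also $\varphi(0)=0$, because both integrands have integral $\sqrt d/(\sqrt d+1)$
over $[0,1]$. The sign of $\varphi'(t)$ is that of
\be
(d-1)t^{2\tau}+t^{2\tau-2}-d .
\ee
This is a strictly convex function of $\ln t$. It diverges as $t\to0$, and it vanishes at $t=1$ with
positive slope $2(\sqrt d-1)$. So $\varphi$ first increases from $\varphi(0)=0$, then decreases to
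$\varphi(1)=0$, and increases afterwards. The remaining case $m=1$ is trivial.\done

\noindent\textit{Proof of (ii).}
The case $\eta=0$ is trivial and $\eta=1$ is covered by (i), so let $0<\eta<1$. In a PI theory, put
$\hat\mu=\E[\,|\psi\rangle\langle\psi|\;|Z]$ and define the random variable $m\in[0,1]$ by
$\|\hat\mu-\id/d\|_2^2=(1-1/d)m^2$. Apply Lemma~3 with
$\hat H(\psi)=|\psi\rangle\langle\psi|-(1-\eta)\id/d$. Its conditional mean is
$(\hat\mu-\id/d)+\eta\id/d$, whose norm is $\ell(m)$. The left side of Eq.~(\ref{hs}) is $\eta$, so
\be\label{meanell}
\E\,\ell(m)\ge\eta .
\ee

For any bounded function $W$, the posterior $\pi$ satisfies the Gibbs inequality
\be\label{gibbs}
D(\pi\|p)\ln2\ge\int W\,d\pi-\ln\int e^W\,dp .
\ee
If $m>0$, take $W=\kappa\langle\psi|\hat\omega|\psi\rangle$ with $\hat\omega=(\hat\mu-\id/d)/m$.
Then $\int W\,d\pi=\kappa(1-1/d)m$. Lemma~4 and the supremum over $\kappa$ give
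$D(\pi\|p)\ln2\ge F(m)$, which also holds for $m=0$. By Eqs.~(\ref{tangent}) and~(\ref{meanell}),
\be
I(X:Z)\ln2\ge\E F(m)\ge F(\eta).
\ee

To attain the bound, let $Z$ be a pure state $\phi$ with density
$e^{\kappa|\langle\phi|\psi\rangle|^2}/M(\kappa)$ given $\psi$, where $\kappa=\kappa(\eta)$. The
conditional mean of $|\phi\rangle\langle\phi|$ is invariant under the unitaries that fix $\psi$, and
its overlap with $\psi$ is $u(\kappa)$. It therefore equals $\hat\rho_\psi$, which is
Eq.~(\ref{hidden}). The marginal of $\phi$ is uniform, so $I(X:Z)\ln2=F(\eta)$.\done

For a qubit, the result takes the form
\be
\Cj=\beta\eta\log e-\log\frac{\sinh\beta}{\beta},
\ee
where $\coth\beta-1/\beta=\eta$. At $\eta=1/2$ this is about $0.59$ bits. The distribution that
attains it is the usual one of rate-distortion theory, used by Devetak and Berger for remote state
preparation~\cite{devetak}. Finite-message models of the depolarizing channel in which Bob must
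output a quantum state are studied in Ref.~\cite{svegborn}. Our contribution is the converse, which
holds although Bob only has to output a measurement result.

\smallskip
\noindent\textit{Proof of (iii).}
We show that every PI theory satisfies Eq.~(\ref{hidden}). Rotate the Bloch vectors into the
equatorial plane. Then $\hat\rho_x$ has diagonal entries $1/2$ and is determined by the number
$w_x=2\langle1|\hat\rho_x|0\rangle$ in the unit disk.

We use a measurement in Greenberger-Horne-Zeilinger states, with a payoff modelled on Mermin's
inequality~\cite{mermin}. For $s\in\{0,1\}^k$, with bitwise complement $\bar s$, and for
$c\in\{\pm1,\pm i\}$, put $|v_{s,c}\rangle=|s\rangle+c|\bar s\rangle$. The operators
$\hat E_{s,c}=|v_{s,c}\rangle\langle v_{s,c}|/8$ form a POVM. For a complex number $w$, write
$w^{(0)}=w$ and $w^{(1)}=w^*$. Then
\be
\sum_cc\,\tr(\hat E_{s,c}\hat\rho_\bx)=\frac{\langle\bar s|\hat\rho_\bx|s\rangle}{2}
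=\frac{1}{2^{k+1}}\prod_iw_{x_i}^{(s_i)} .
\ee
Let $h(x)$ be any bounded measurable complex function, and take the payoff
${\rm Re}\,[c\prod_ih(x_i)^{(s_i)}]$. Summing over $s$, the left side of Eq.~(\ref{decision}) is
$\frac12({\rm Re}\,\E[h(X)w_X])^k$. The right side is at most $(\E\,|\E[h(X)|Z]|)^k$. Letting
$k\to\infty$, we get
\be
{\rm Re}\,\E[h(X)w_X]\le\E\,\big|\E[h(X)|Z]\big| .
\ee

The same holds for $-h$. So the left side is a well-defined real-linear functional of
$\E[h(X)|Z]$, with norm at most $1$ in $L^1$. By the Hahn-Banach theorem, there is a function $r(z)$
with values in the unit disk such that
${\rm Re}\,\E[h(X)w_X]={\rm Re}\,\E[h(X)r(Z)]$ for all $h$. Hence $\E[r(Z)|X]=w_X$. The equatorial
states $\hat\sigma_z$ with $2\langle1|\hat\sigma_z|0\rangle=r(z)$ satisfy
Eq.~(\ref{hidden}).\done

As an example, take the four equiprobable BB84 states with visibility $0\le\eta<1$. Their Bloch
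vectors are $\eta\vec x$, with $\vec x\in\{\pm\vec e_1,\pm\vec e_2\}$. Use Eq.~(\ref{gibbs}) with
$W=\kappa\,\vec r\cdot\vec x$, where $\vec r$ is the Bloch vector of $\hat\sigma_Z$ and
$\tanh(\kappa/2)=\eta$. Since $\cosh\sqrt t$ is convex and increasing in $t$, we have
$\cosh\kappa r_1+\cosh\kappa r_2\le1+\cosh\kappa$. This gives
$I(X:Z)\ln2\ge\kappa\eta-2\ln\cosh(\kappa/2)$. Equality holds when $\vec r$ is drawn from the same
four unit vectors with probability proportional to $e^{\kappa\vec r\cdot\vec x}$. In terms of the
binary entropy $h_2$,
\be
\Cj=2-2h_2\Big(\frac{1-\eta}{2}\Big).
\ee

\textit{Conclusion.}---
The correspondence between ontological theories and classical protocols found in
Ref.~\cite{montina} extends to joint measurements, and the theories that it selects are those of
PBR. For independently and identically prepared finite-dimensional systems, the optimal
communication rate is the least mutual information of a preparation independent theory. Correlated
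or holistic ontic states do not lower this rate. Neither does a fixed error below one, if messages
have fixed length. Any lower bound on the mutual information proved under preparation independence
thus holds, per system and for large $n$, for all exact ontological theories.

The results have three limitations. First, they are asymptotic. They do not say that the ontic state
of a single system determines its quantum state, which is false without further
assumptions~\cite{lewis}. Second, the number $L$ of jointly measured systems does not grow with
$n$, but it comes from a compactness argument and we have not estimated it. Third, inputs entangled
across the channel uses are not covered.

We leave open whether $\IPI=\Iprep$ for every source. If so, an optimal theory of many
independently prepared systems could always take quantum states as its ontic states. A
counterexample would be a mixed-state source for which some other description remains cheaper,
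however many systems are measured together.

\begin{thebibliography}{99}
\bibitem{montina} A. Montina, Phys. Rev. Lett. {\bf 109}, 110501 (2012).
\bibitem{mpw} A. Montina, M. Pfaffhauser, and S. Wolf, Phys. Rev. Lett. {\bf 111}, 160502 (2013).
\bibitem{castellano} R. Castellano, P. Sekatski, and N. Brunner, arXiv:2610.19060.
\bibitem{degois} C. de Gois, T. S. R. Santos, and C. Vieira, arXiv:2609.04182.
\bibitem{pbr} M. F. Pusey, J. Barrett, and T. Rudolph, Nat. Phys. {\bf 8}, 475 (2012).
\bibitem{emerson} J. Emerson, D. Serbin, C. Sutherland, and V. Veitch, arXiv:1312.1345.
\bibitem{mansfield} S. Mansfield, Phys. Rev. A {\bf 94}, 042124 (2016); arXiv:1412.0669.
\bibitem{lewis} P. G. Lewis, D. Jennings, J. Barrett, and T. Rudolph, Phys. Rev. Lett. {\bf 109},
150404 (2012).
\bibitem{myrvold} W. C. Myrvold, Phys. Rev. A {\bf 97}, 052109 (2018); arXiv:1803.04023.
\bibitem{review} A. Montina, arXiv:1412.1723.
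\bibitem{pjo} C. Perry, R. Jain, and J. Oppenheim, Phys. Rev. Lett. {\bf 115}, 030504 (2015).
\bibitem{liu} Z.-W. Liu, C. Perry, Y. Zhu, D. E. Koh, and S. Aaronson, Phys. Rev. A {\bf 93},
012347 (2016); arXiv:1507.03546.
\bibitem{blackwell} D. Blackwell, Ann. Math. Statist. {\bf 24}, 265 (1953).
\bibitem{montanari} A. Montanari, Eur. Trans. Telecommun. {\bf 19}, 385 (2008).
\bibitem{rt} P. Raghavendra and N. Tan, in {\it Proceedings of the 23rd ACM-SIAM Symposium on
Discrete Algorithms} (2012), p.~373.
\bibitem{winter} A. Winter, arXiv:quant-ph/0208131.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, IEEE Trans. Inf. Theory
{\bf 56}, 438 (2010).
\bibitem{li} C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory {\bf 64}, 6967 (2018).
\bibitem{kretschmer} W. Kretschmer {\it et al.}, arXiv:2509.07255.
\bibitem{devetak} I. Devetak and T. Berger, Phys. Rev. Lett. {\bf 87}, 197901 (2001).
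\bibitem{svegborn} E. Svegborn, A. Bernal, and A. Tavakoli, arXiv:2611.26126.
\bibitem{mermin} N. D. Mermin, Phys. Rev. Lett. {\bf 65}, 1838 (1990).
\end{thebibliography}

\end{document}
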